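# Worst-Case CVaR Verification of Deep ReLU Networks with a Width-Independent Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kishida gave a linear matrix inequality (LMI) that is sufficient for a neural network to meet a worst-case Conditional Value-at-Risk (WC-CVaR) specification when only the input mean and covariance are known. We strengthen this condition and prove a converse. The new condition is one semidefinite program of polynomial size. It is sound for all ReLU networks and quadratic specifications, and it holds whenever the earlier LMI does. For input-convex networks of depth $\ell$ with $n$ inputs, and sign-compatible polytopic or ellipsoidal specifications, strict safety at risk level $\varepsilon/\kappa$ implies certification at level $\varepsilon$, where $\kappa=O(\ell^2\log(2n\ell))$. This factor does not depend on the width, weights or biases. A larger program, polynomial at each fixed depth, achieves $\kappa=O(\ell\log(2n\ell))$. The earlier LMI can lose a factor exponential in $n$ with one hidden layer, even with all pairwise ReLU multipliers.

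**Index Terms:** Conditional value-at-risk, distributional robustness, input-convex networks, neural network verification, quadratic constraints, semidefinite programming.

## I. INTRODUCTION

A network in a safety-critical loop is exposed to rare, large inputs whose distribution is seldom known. WC-CVaR measures the resulting losses from two moments alone. When a sufficient condition for WC-CVaR safety fails, however, the designer cannot tell whether the network or the condition is at fault.

Kishida [1, Theorem III.1] obtained such a condition from the quadratic constraints (QCs) and semidefinite programs (SDPs) of Fazlyab, Morari and Pappas [2]. It has no converse. Related work falls into three groups.

1. **Exact descriptions.** Completely positive programs describe deterministic ReLU verification exactly [4], and copositivity describes all QCs of the repeated ReLU [5]. These cones are intractable.
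2. **Tractable relaxations.** The doubly nonnegative relaxation uses all pairwise products of the ReLU inequalities [4], [6]. Tightness is known for certain one-layer deterministic problems [7].
3. **Moment bounds.** Conic reformulations exist for maxima of explicitly listed functions [3], [8]. The multi-item newsvendor problem, whose loss is a sum of ReLUs, is already NP-hard and is approximated by quadratic decision rules [9].

We know of no published converse for risk-aware verification of deep networks. Table I summarizes ours.

**Table I.** Risk-aware conditions for input-convex networks.

| Condition | SDP size | Loss in risk level |
|---|---|---|
| [1], with all pairwise multipliers | polynomial | can be $e^{\Omega(n)}$ at depth one |
| This paper, order $1$ | polynomial | $O(\ell^2\log(2n\ell))$ |
| This paper, order $\ell$ | polynomial for fixed $\ell$ | $O(\ell\log(2n\ell))$ |

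We make three contributions.

- We give a polynomial-size condition that contains the one in [1], and prove its converse at every depth (Theorem III.1).
- We show that one Student distribution bounds the WC-CVaR of a deep input-convex network at all risk levels (Proposition III.2).
- We prove an exponential separation from the earlier LMI (Proposition IV.1).

Several tools are borrowed. Stable neurons are exploited in [2]. Our splitting rule combines disjunctive programming [12] with quadratic decision rules [9]. Dividing a threshold among summands is due to Meilijson and Nádas [13]. Bounding the conservatism of an LMI by Gaussian comparison follows the matrix cube theorem [11]. In one dimension, Scarf's moment bound is known to be an expectation under a Student law with two degrees of freedom [14], [15]. The new difficulty is to pass through nested layers with shared neurons without losing a constant factor at each layer.

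Section II fixes notation. Section III states the condition and its converse. Section IV gives applications, and Section V concludes. Proofs are in the Appendix.

## II. PRELIMINARIES

### A. Notation

A *quadratic* is a polynomial of degree at most two. We write $t^+=\max\{t,0\}$ and $|x|$ for the Euclidean norm. The vector $\gamma$ is standard Gaussian, and $\gamma_X=X^{1/2}\gamma$.

The scalar $\zeta$ is independent of $\gamma$, with $\Pr(\zeta>s)=s^{-2}$ for $s\ge1$. For $T\ge1$ and $\sigma>0$,
$$
\mathbb E[\zeta^2;\zeta\le T]=2\ln T,\qquad \mathbb E[\zeta;\zeta>T]=\frac2T,\qquad
\mathbb E(\sigma\zeta-t)^+=\begin{cases}2\sigma-t,&t\le\sigma,\\ \sigma^2/t,&t\ge\sigma.\end{cases}\tag{1}
$$
The last quantity is at most $\sigma^2/t$ for every $t>0$.

Let $Y=\gamma/\chi$, where $\chi^2$ is an independent chi-square variable with two degrees of freedom. This Student vector has density proportional to $(1+|y|^2)^{-(n+2)/2}$. Since $\Pr(1/\chi>s)=1-e^{-1/(2s^2)}$, the variable $1/\chi$ is stochastically smaller than $\zeta$.

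### B. Worst-Case Conditional Value-at-Risk

Let $\mathcal P$ consist of all laws on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma\succ0$. By an affine change of input we assume $\mu=0$ and $\Sigma=I$, unless stated otherwise.

**Definition II.1.** For $\varepsilon\in(0,1)$, the WC-CVaR of a loss $L$ is
$$
\mathcal R_\varepsilon(L)=\inf_\beta\Big\{\beta+\frac1\varepsilon\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(L(x)-\beta)^+\Big\}.
$$

It is monotone in $L$. It is at least the CVaR, and hence the mean, of $L$ under each $\mathbb P\in\mathcal P$.

**Proposition II.1** (moment duality [3, Lemma A.1]). For continuous $L$ of at most quadratic growth,
$$
\mathcal R_\varepsilon(L)=\inf\Big\{\beta+\frac{\operatorname{Tr}Z}{\varepsilon}:\ Z\succeq0,\ \ L(x)\le\beta+\begin{bmatrix}x\\1\end{bmatrix}^{\top}Z\begin{bmatrix}x\\1\end{bmatrix}\ \ \forall x\Big\}.
$$
For quadratic $L$ this is an SDP.

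## III. RISK-AWARE NEURAL NETWORK VERIFICATION

### A. Neural Network Model

Consider $N\ge1$ neurons
$$
z_i=a_i(x)+\sum_{j<i}A_{ij}h_j,\qquad h_i=z_i^+,\tag{2}
$$
where each $a_i$ is affine. Outputs are affine in $(x,h)$. This includes the feed-forward ReLU model of [1] and allows skip connections.

The depth of neuron $i$ is $\ell_i=1+\max\{\ell_j:A_{ij}\ne0\}$, with $\max\emptyset=0$, and $\ell=\max_i\ell_i$. The network is *input-convex* [10] if all $A_{ij}\ge0$. The coefficients of the $a_i$ remain unrestricted.

### B. Risk-Aware Specification

Given quadratics $L^{(1)},\dots,L^{(J)}$ in $(x,h)$, let $L(x)=\max_jL^{(j)}(x,h(x))$. Safety at level $\varepsilon$ means $\mathcal R_\varepsilon(L)\le0$. The case $J=1$ is the specification of [1].

**Definition III.1.** A quadratic is *admissible* if it has the form
$$
F+\sum_{j\ge1}y_j^2,\qquad F=a(x)+v_0^\top h,\qquad y_j=u_j^\top x+v_j^\top(h-h(0)),\tag{3}
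$$
where $a$ is affine and $v_0,v_1,\dots$ are entrywise nonnegative.

A square $(y_j+o_j)^2$ with offset $o_j\ge0$ is also allowed, since its remaining terms can be moved into $F$.

### C. Shells for the Input

Call neuron $i$ *on* if $z_i(0)>0$ and *off* otherwise. To *freeze* it is to replace $h_i=z_i^+$ by $h_i=z_i$ if it is on, and by $h_i=0$ if it is off. Unfrozen neurons are *free*.

Freezing every neuron gives affine functions $\bar z_i(x)$ and $\bar h_i(x)$. Put
$$
b_i=|z_i(0)|,\qquad c_i=\nabla\bar z_i,\qquad M_i=h_i-\bar h_i,\qquad W_i=z_i-\bar z_i=\sum_jA_{ij}M_j.
$$
For a set $U$ of free neurons, define recursively
$$
\hat\Lambda_i=|c_i|+\sum_j|A_{ij}|\Lambda_j,\qquad
\Lambda_i=\begin{cases}\hat\Lambda_i,&i\text{ free},\\ \hat\Lambda_i-|c_i|,&i\text{ frozen and on},\\ 0,&i\text{ frozen and off}.\end{cases}
$$

Start with $U_0=\emptyset$ and $\rho_0=0$, and set
$$
\rho_{k+1}=\max\Big\{\rho_k,\ \min_{i\notin U_k}b_i/\hat\Lambda_i(U_k)\Big\}.
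$$
An empty minimum, or a ratio with zero denominator, is $\infty$. Stop if $\rho_{k+1}=\infty$. Otherwise add a minimizing neuron to $U_k$ to obtain $U_{k+1}$.

The nonempty sets $\{\rho_k\le|x|<\rho_{k+1}\}$ are the *shells*. There are at most $N+1$ of them, and they partition $\mathbb R^n$.

**Lemma III.1.** The network with free set $U_k$ agrees with (2) on shell $k$. It satisfies $|M_i(x)|\le\Lambda_i|x|$ on all of $\mathbb R^n$. Each of its free neurons satisfies $b_i\le\rho_k\Lambda_i$.

*Proof:* See Appendix A.

### D. QCs for the Activation Functions

Let $\mathcal Q$ be a convex cone of valid ReLU QCs, viewed as quadratics in $(x,h)$, that contains $h_i$, $h_i-z_i$ and $\pm h_i(h_i-z_i)$. The family in the appendix of [1] is an example.

Fix a shell with inner radius $\rho$. Put $T=128n\ell^4$ and $\theta=1+1/\ell$. Introduce auxiliary neurons
$$
w_{i,t}=(M_i-t)^+,\qquad t\in\Gamma_i=\{0\}\cup\Big\{\theta^m\frac{\rho\Lambda_i}{T}:\ m=0,\dots,\lceil\log_\theta(8T^3)\rceil\Big\}.
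$$

On the shell, each real or auxiliary neuron is the maximum of its *branches*:

- A free $h_i$ has branches $z_i$ and $0$.
- A frozen $h_i$ has the single branch to which it is frozen.
- $w_{i,t}$ has the branch $0$, and the branch $\xi'-\bar h_i-t$ for each branch $\xi'$ of $h_i$.

Now treat $(x,h,w)$ as independent variables. Let $\mathcal C^0$ be the convex cone generated by $\mathcal Q$, the everywhere nonnegative quadratics, and
$$
|x|^2-\rho^2,\qquad w_{i,t},\qquad w_{i,t}-M_i+t.
$$
Define the *splitting rule*
$$
\mathcal C^{d+1}=\mathcal C^0+\sum_\xi\big\{q-\lambda\xi:\ \lambda\ge0,\ \ q-\lambda\xi'\in\mathcal C^d\text{ for every branch }\xi'\text{ of }\xi\big\}.\tag{4}
$$
Here $\xi$ ranges over the real and auxiliary neurons, and $q$ over quadratics. The sets $\mathcal C^d$ are convex cones that increase with $d$. We write $\mathcal C_k^d$ to indicate the shell.

### E. Risk-Aware Safety Condition and Its Converse

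A *certificate of order $d$ at level $\varepsilon$* is a quadratic $p(x)$ such that
$$
\mathcal R_\varepsilon(p)\le0,\qquad p-L^{(j)}\in\mathcal C_k^d\quad\text{for every }j\text{ and every shell }k.\tag{5}
$$
Thus all shells share one risk-aware input QC.

**Theorem III.1.** Consider the network (2) and $\varepsilon\in(0,1)$.

**(a)** A certificate of any order implies $\mathcal R_\varepsilon(L)\le0$.

**(b)** If the condition of [1, Theorem III.1] holds with a multiplier in $\mathcal Q$, then a certificate of every order exists.

**(c)** Suppose that the network is input-convex and every $L^{(j)}$ is admissible. Let $(d,K)$ be either $(1,\,49\ell^2)$ or $(\ell,\,\ell+1)$, and put
$$
\kappa=72K\ln(128n\ell^4).
$$
If $\mathcal R_{\varepsilon/\kappa}(L)<0$, then a certificate of order $d$ at level $\varepsilon$ exists.

*Proof:* See Appendices A–F.

In the setting of (c), infeasibility of (5) therefore proves that the network is not strictly safe at level $\varepsilon/\kappa$.

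### F. Complexity and Scalability

Each shell has $N'=O(N\ell\log(2n\ell))$ real and auxiliary neurons. With the multipliers of [1], membership in $\mathcal C^0$ is one LMI of order $n+N'+1$. Membership in $\mathcal C^d$ needs at most $(3N'+1)^d$ such LMIs. All unknowns, including $p$, enter linearly.

Hence the order-one program has size polynomial in $n$, $N$ and $J$ at every depth. The order-$\ell$ program has polynomial size for fixed $\ell$.

Some sign condition is unavoidable in (c). Without one, no polynomial-time verifier has a converse with any finite factor unless $\mathrm P=\mathrm{NP}$. This follows from a variant of the usual encoding of satisfiability [17].

**Proposition III.1.** For one-hidden-layer networks $L$ with signed output weights, $\mu=0$ and $\Sigma=nI$, it is NP-hard to distinguish $\mathcal R_{1/2}(L)\ge1/2$ from $\sup_xL(x)\le-1/2$.

*Proof:* See Appendix G.

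### G. Extension to All Risk Levels at Once

The order-$\ell$ analysis also gives a bound that involves a single distribution and no SDP.

**Proposition III.2.** Let the network be input-convex, and let $F=a(x)+v_0^\top h$ with $v_0\ge0$. For all $\mathbb P\in\mathcal P$ and $\beta\in\mathbb R$,
$$
\mathbb E_{\mathbb P}(F(x)-\beta)^+\le\mathbb E\big(F(\sqrt{\ell+2}\,Y)-\beta\big)^+.\tag{6}
$$
Consequently $\mathcal R_\varepsilon(F)\le\operatorname{CVaR}_\varepsilon[F(\sqrt{\ell+2}\,Y)]$ for every $\varepsilon$. In (6), $\ell+2$ cannot be replaced by a number below $\ell/(4\pi\ln(\ell+1))$.

*Proof:* See Appendix G.

## IV. APPLICATIONS

### A. A Network That the Earlier LMI Cannot Certify

Let $\mathcal Q_{\rm pair}$ be generated by $\pm h_i(h_i-z_i)$ and all pairwise products of the functions $1$, $h_i$ and $h_i-z_i$. It contains the ReLU family in the appendix of [1].

**Proposition IV.1.** For every $n$ there is a one-hidden-layer network with $N=\lfloor e^{n/16}\rfloor$ neurons and an admissible loss such that:

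- The condition of [1], with multipliers in $\mathcal Q_{\rm pair}$ and any risk-aware input QC, fails at every level $\varepsilon\in(0,1)$.
- An order-one certificate exists whenever $20n\kappa/N<\varepsilon<1$, where $\kappa=O(\log2n)$.

*Proof:* See Appendix G.

### B. Closed-Loop Reachability

Consider a single-input plant with successor state $x_{\rm next}=A_px+B_pf(x)$. Suppose the controller is $f=a(x)+v^\top h$, with an input-convex network and $v\ge0$.

The loss of an ellipsoid centered at the nominal successor is a constant plus a sum of squares of linear forms in $x_{\rm next}(x)-x_{\rm next}(0)$. In each form, the coefficient of $h$ is a multiple of $v$. It can be made nonnegative by changing the sign of the form. Theorem III.1(c) thus applies to every such ellipsoid.

### C. Classification

For a target class $c$, take $L=\max_{j\ne c}(f_j-f_c)$. Condition (5) controls all competing classes jointly, for any ReLU classifier. If the network is input-convex and each $f_j-f_c$ has nonnegative coefficients on $h$, the converse holds with a factor independent of the number of classes.

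## V. CONCLUSIONS AND FUTURE WORKS

Adding shells, auxiliary neurons and one round of splitting to the risk-aware LMI keeps its size polynomial. For input-convex networks, it also makes the condition necessary up to a width-independent change of risk level.

The results are theoretical and limited to ReLU. The constants are not optimized, and we do not claim that $\kappa$ is the best possible. It remains open whether a factor nearly linear in $\ell$ is achievable by an SDP of polynomial size at unbounded depth.

## APPENDIX

### A. Proofs of Lemma III.1 and Theorem III.1(a), (b)

In a partially frozen network,
$$
M_i=\begin{cases}0,&\text{frozen, off},\\ W_i,&\text{frozen, on},\\ (W_i+c_i^\top x-b_i)^+,&\text{free, off},\\ \max\{W_i,\,-c_i^\top x-b_i\},&\text{free, on}.\end{cases}\tag{7}
$$
Induction gives $|M_i|\le\Lambda_i|x|$ and $|z_i(x)-z_i(0)|\le\hat\Lambda_i|x|$.

On shell $k$, every frozen neuron has $\hat\Lambda_i|x|\le b_i$, so its frozen value equals $z_i^+$. The partially frozen network therefore satisfies (2) there.

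The numbers $\hat\Lambda_i$ increase with the free set. When neuron $i$ is freed, $b_i/\hat\Lambda_i$ is at most the new radius. Hence $b_i\le\rho_k\Lambda_i$ from then on. This proves the lemma.

For (a), evaluate at the true neuron values of an input in shell $k$. Elements of $\mathcal C_k^0$ are nonnegative there. Each neuron equals one of its branches, so (4) preserves nonnegativity. Thus $L\le p$ everywhere, and monotonicity of $\mathcal R_\varepsilon$ applies.

For (b), let $p$ be the negative of the input form in [1], so that $\mathcal R_\varepsilon(p)\le0$. The LMI there says that $p-L$ is a nonnegative quadratic plus an element of $\mathcal Q$. Hence $p-L\in\mathcal C_k^0$ for all $k$. ∎

### B. Costs and Scalar Profiles

In Appendices B–F the network is input-convex. Fix a shell with inner radius $\rho$, and an admissible quadratic (3). Put
$$
\bar F=a+v_0^\top\bar h,\qquad M=F-\bar F=\sum_iv_{0i}M_i,\qquad \Lambda=\sum_iv_{0i}\Lambda_i.
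$$

When $F$, $M$ or $M_i$ is evaluated as a function of $x$, we use the partially frozen network of this shell, on all of $\mathbb R^n$. These functions are convex. Freezing can only decrease neuron values, and it does not change them at $x=0$. Thus $F(x)$ is at most its value in the original network, $M_i\ge0$, and $M_i(0)=0$. In particular, $M(sx)$ is nondecreasing in $s\ge0$.

For $X\succ0$ and a quadratic $u$ in $(x,h,w)$, define
$$
\operatorname{cost}_d(u)=\inf\{\beta+\operatorname{Tr}(\Pi X):\ \beta\ge0,\ \Pi\succeq0,\ \beta+x^\top\Pi x-u\in\mathcal C^d\}.
$$
The cost is subadditive, positively homogeneous and nonincreasing in $d$. If $u'-u\in\mathcal C^d$, then $\operatorname{cost}_d(u)\le\operatorname{cost}_d(u')$.

Put $r=(\operatorname{Tr}X)^{1/2}$ and $\sigma_i=(c_i^\top Xc_i)^{1/2}$. For $s\ge0$ define $\omega_i=\sum_jA_{ij}\psi_j$ and
$$
\psi_i(s)=\begin{cases}0,&\text{frozen, off},\\ \omega_i(s),&\text{frozen, on},\\ (\omega_i(s)+\sigma_is-b_i)^+,&\text{free, off},\\ \omega_i(s)+(\sigma_is-b_i)^+,&\text{free, on}.\end{cases}
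$$
These profiles are convex, nondecreasing and zero at $0$. Let $\psi=\sum_iv_{0i}\psi_i$.

Let $\lambda_is$ be the profile obtained by setting every $b_j$ to zero. By induction and Lemma III.1,
$$
\lambda_is-\ell_i\rho\Lambda_i\le\psi_i(s)\le\lambda_is\le r\Lambda_is.\tag{8}
$$
For $X=I$ we have $\lambda_i=\Lambda_i$.

**Lemma A.1.** For all $s\ge0$, $\ \psi(s)\le\mathbb E\,M(\sqrt{2\pi}\,\ell s\,\gamma_X)$.

*Proof:* Let $m_i=\mathbb E\,M_i(\sqrt{2\pi}\,\ell s\gamma_X)$. Say that $i$ *fires* if it is free and the positive part in its definition of $\psi_i(s)$ is nonzero. Put $(g_i,b_i')=(\sigma_is,b_i)$ if $i$ fires, and $(0,0)$ otherwise. Obtain $\tilde A$ from $A$ by zeroing the rows of the off neurons that do not fire.

Then $\psi_i(s)=G_i-D_i$, where
$$
G_i=g_i+\sum_j\tilde A_{ij}G_j,\qquad D_i=b_i'+\sum_j\tilde A_{ij}D_j.
$$
We have $W_i\ge0$ and $\mathbb E(\pm c_i^\top\gamma_X)^+=\sigma_i/\sqrt{2\pi}$. So (7) gives, in each of the four cases,
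$$
m_i\ge\sum_j\tilde A_{ij}m_j-b_i',\qquad m_i\ge\ell g_i-b_i'.
$$
The numbers $m_i'=m_i+D_i$ therefore satisfy $m_i'\ge\sum_j\tilde A_{ij}m_j'$ and $m_i'\ge\ell g_i$. Induction gives $\ell G_i\le\ell_im_i'$. Thus $G_i\le m_i+D_i$, that is, $\psi_i(s)\le m_i$. Sum with weights $v_{0i}$. ∎

### C. Certificates of Order One

**Lemma A.2.** If $r\ge\rho$, then $\operatorname{cost}_1(M)\le\mathbb E\,M(7\ell\zeta\gamma_X)+\ell r\Lambda/T$.

*Proof:* *Step 1: one split.* For a free neuron with $\sigma_i>0$ and a number $t_0\ge0$, put $\tau=\max\{t_0,\sigma_i\}$ and
$$
q_i(x)=\tau-t_0+\frac{(c_i^\top x)^2}{4\tau}.
$$
Then $q_i\ge(|c_i^\top x|-t_0)^+$. By (1), its cost is at most $\mathbb E(\sigma_i\zeta-t_0)^+$. If $i$ is frozen or $\sigma_i=0$, put $q_i=0$. Note that $\sigma_i=0$ forces $c_i=0$.

If $i$ is frozen and off, the branches of $w_{i,t}$ are $0$ and $-t$, so its cost is zero. For any other neuron, let $t\in\Gamma_i$ and $t_j\in\Gamma_j$. Suppose that

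- $\sum_jA_{ij}t_j+t_0\le t+b_i$, if $i$ is off;
- $\sum_jA_{ij}t_j\le t$ and $t_0\le t+b_i$, if $i$ is on.

The nonconstant branches of $w_{i,t}$ are $W_i+c_i^\top x-b_i-t$ in the first case. In the second they are $W_i-t$ and, if $i$ is free, $-c_i^\top x-b_i-t$. The cone $\mathcal C^0$ contains $w_{j,t_j}$ and $w_{j,t_j}-M_j+t_j$. So $q_i+\sum_jA_{ij}w_{j,t_j}$ minus any branch lies in $\mathcal C^0$. By (4),
$$
\operatorname{cost}_1(w_{i,t})\le\operatorname{cost}_1(q_i)+\sum_jA_{ij}\operatorname{cost}_1(w_{j,t_j}).\tag{9}
$$
Iterating (9) only adds elements of the cone $\mathcal C^1$, so the order stays one.

*Step 2: the case $r>T\rho$.* Use (9) with all thresholds zero. By (8),
$$
\operatorname{cost}_1(w_{i,0})\le\mathbb E[\lambda_i\zeta]\le\mathbb E\,\psi_i(\zeta)+\ell r\Lambda_i/T.
$$

*Step 3: the case $\rho\le r\le T\rho$.* We prove by induction that
$$
\operatorname{cost}_1(w_{i,t})\le\mathbb E\big(\psi_i(\theta^{\ell_i}\zeta)-t\big)^++\ell_ir\Lambda_i/T\qquad(t\in\Gamma_i).\tag{10}
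$$
Frozen off neurons have cost zero. For the others, choose $s\ge0$ and $t_0$ as follows.

- Free and off: solve $\omega_i(s)+\sigma_is=t+b_i$, and put $t_0=\sigma_is$.
- Free and on: solve $\psi_i(s)=t$, and put $t_0=b_i+(\sigma_is-b_i)^+$.
- Frozen and on: solve $\psi_i(s)=t$, and put $t_0=0$.

Each left side either maps onto $[0,\infty)$ or vanishes identically. In the latter case take $s=0$. Let $t_j$ be the largest point of $\Gamma_j$ not exceeding $\psi_j(s)$. The conditions of Step 1 then hold.

Write $\zeta'=\theta^{\ell_i}\zeta\le e\zeta$. We claim that
$$
\mathbb E\big(\psi_j(\zeta'/\theta)-t_j\big)^+\le\mathbb E\big(\psi_j(\zeta')-\psi_j(s)\big)^++r\Lambda_j/T.\tag{11}
$$
This is trivial if $\Lambda_j=0$. Otherwise there are three cases.

- If $\psi_j(s)$ lies below the first positive grid point, rounding changes it by at most $\rho\Lambda_j/T$.
- If it lies above the last grid point, then $t_j\ge8T^2\rho\Lambda_j$. By (1) and (8), the left side is at most $(er\Lambda_j)^2/t_j\le r\Lambda_j/T$.
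- Otherwise $t_j\ge\psi_j(s)/\theta$, and convexity gives $\psi_j(\zeta'/\theta)\le\psi_j(\zeta')/\theta$.

Insert the induction hypothesis and (11) into (9). The errors total at most $\ell_ir\Lambda_i/T$, because $\sum_jA_{ij}\Lambda_j\le\Lambda_i$. The other terms are at most the expectation of
$$
\sum_jA_{ij}\big(\psi_j(\zeta')-\psi_j(s)\big)^++\mathbf 1_{\{i\text{ free}\}}(\sigma_i\zeta'-t_0)^+.
$$
Each summand is the positive part of the increment of a nondecreasing function from $s$ to $\zeta'$. These increments have the same sign, so the sum equals $(\psi_i(\zeta')-t)^+$. This proves (10).

*Step 4.* Since $\sum_iv_{0i}w_{i,0}-M\in\mathcal C^0$, both cases give
$$
\operatorname{cost}_1(M)\le\mathbb E\,\psi(e\zeta)+\ell r\Lambda/T.
$$
Apply Lemma A.1 and $e\sqrt{2\pi}<7$. ∎

### D. Certificates of Order $\ell$

For a convex Lipschitz function $f$ on $\mathbb R^n$, define
$$
H_f(m,\nu)=\mathbb E\,f\big(m+\sqrt{\nu-|m|^2}\;Y\big),\qquad \nu\ge|m|^2.
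$$

**Lemma A.3.** The function $H_f$ is continuous and concave.

*Proof:* Continuity follows from $\mathbb E|Y|<\infty$. For $\sigma>0$, let $\Phi(m,\sigma)=\mathbb Ef(m+\sigma Y)$. This function is jointly convex. Up to a constant factor, it is the convolution of $f$ with $\sigma^2D^{-k}$, where $D=\sigma^2+|m|^2$ and $k=(n+2)/2$.

Direct differentiation gives
$$
(\Delta_m+\partial_\sigma^2)(\sigma^2D^{-k})=2D^{-k}-2k\sigma^2D^{-k-1}=\sigma^{-1}\partial_\sigma(\sigma^2D^{-k}).
$$
This is an endpoint case of the extension equation in [16]. The kernel and its derivatives are $O(|m|^{-n-2})$, locally uniformly in $\sigma$, so we may differentiate under the integral. Hence $\operatorname{Tr}\nabla^2\Phi=\Phi_\sigma/\sigma$. Since $\nabla^2\Phi\succeq0$,
$$
\nabla^2\Phi\preceq(\Phi_\sigma/\sigma)I.
$$

Now $\Phi(m,\sigma)=H_f(m,|m|^2+\sigma^2)$. The Jacobian $S$ of this change of variables is invertible, and the chain rule gives
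$$
\nabla^2\Phi=S^\top(\nabla^2H_f)S+2(\partial_\nu H_f)I,\qquad \Phi_\sigma/\sigma=2\partial_\nu H_f.
$$
Thus $\nabla^2H_f\preceq0$ in the interior of the domain. ∎

**Lemma A.4.** Let $K=\ell+1$. There is a quadratic $q=\beta+g^\top x+x^\top\Pi x$ with $\Pi\succeq0$ such that $q-F\in\mathcal C^\ell$, $q(x)\ge F(x)$ for all $x$, and
$$
\beta+\operatorname{Tr}(\Pi X)\le\mathbb E\,F(\sqrt K X^{1/2}Y).
$$
Moreover, $\operatorname{cost}_\ell(M)\le2\,\mathbb E\,M(\sqrt K\zeta\gamma_X)$.

*Proof:* We use only nonnegative quadratics and splits of real neurons. The resulting inequalities therefore hold on all of $\mathbb R^n$ for the partially frozen network, and a linear change of input reduces the proof to $X=I$.

Call $(\beta,g,\tau)$ a *cover* of $f$ if $H_f(m,\nu)\le\beta+g^\top m+\tau\nu$ on the whole domain. We show that every cover of $h_i$ admits $\Pi\succeq0$ with
$$
\operatorname{Tr}\Pi\le(\ell_i+1)\tau,\qquad \beta+g^\top x+x^\top\Pi x-h_i\in\mathcal C^{\ell_i}.\tag{12}
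$$

*Affine functions.* A cover of $0$ satisfies $\beta,\tau\ge0$ and $|g|^2\le4\beta\tau$. Put $\Pi_0=\tau gg^\top/|g|^2$, or $\Pi_0=0$ if $g=0$. Then $\beta+g^\top x+x^\top\Pi_0x\ge0$ and $\operatorname{Tr}\Pi_0\le\tau$. For affine $f$ we have $H_f=f(m)$, so subtracting $f$ gives the same trace bound. Every convex function has an affine minorant, so every cover has $\tau\ge0$.

*Sums.* If an affine function $\varphi$ dominates $H_{f_1}+H_{f_2}$, then $H_{f_1}\le\varphi-H_{f_2}$. By Lemma A.3 the left side is concave and the right side is convex, so an affine function lies between them. Thus a cover of a sum is a sum of covers. By induction, a cover of $z_i$ admits a matrix of trace at most $\ell_i\tau$, with a certificate in $\mathcal C^{\ell_i-1}$.

*Neurons.* A cover of a free $h_i$ covers both $z_i$ and $0$. Add $\Pi_0$ to the matrix obtained for $z_i$. The resulting quadratic minus either branch lies in $\mathcal C^{\ell_i-1}$, so (4) gives (12). A frozen neuron needs only one of the two matrices.

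By the rule for sums, each cover of $F$ admits a matrix of trace at most $K\tau$. Take the tangent plane of $H_F$ at $(0,K)$. It is a cover with $\beta+K\tau=\mathbb EF(\sqrt KY)$, which proves the first assertion.

The quadratic $q-\bar F$ is nonnegative. Adding its reflection in $x$ to $q-F$ gives
$$
2(\beta-F(0))+2x^\top\Pi x-M\in\mathcal C^\ell.
$$
Hence $\operatorname{cost}_\ell(M)\le2\,\mathbb EM(\sqrt KY)$. Finally, replace $1/\chi$ by the stochastically larger $\zeta$. ∎

### E. The Squared Terms

A superscript $\infty$ denotes the limit $f^\infty(x)=\lim_{t\to\infty}f(tx)/t$, taken in the original network. It is obtained by deleting all constant terms.

**Lemma A.5.** Each $y_j$ in (3) satisfies $\operatorname{cost}_0(y_j^2)\le16\ell\,\mathbb E\,y_j^\infty(\gamma_X)^2$.

*Proof:* For affine $u$ put $\|u\|=\operatorname{cost}_0(u^2)^{1/2}$. This obeys the triangle inequality, because $(1+\lambda)u^2+(1+1/\lambda)v^2-(u+v)^2$ is a square for every $\lambda>0$. Also $\|g^\top x\|^2\le g^\top Xg$.

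Let $g_i=\nabla a_i+\sum_jA_{ij}g_j$. Write $\delta h_i=h_i-h_i(0)$, $\delta z_i=z_i-z_i(0)$ and $E_i=\delta h_i-g_i^\top x$. The cone $\mathcal Q$ contains
$$
\delta h_i(\delta z_i-\delta h_i)=(h_i(0)-z_i(0))h_i+h_i(0)(h_i-z_i)-h_i(h_i-z_i).
$$
With $u=\sum_jA_{ij}E_j$ and $v=-g_i^\top x$, we have
$$
u^2+v^2-E_i^2=(u+v-E_i)^2+2\,\delta h_i(\delta z_i-\delta h_i)\in\mathcal C^0.
$$
Therefore $\|E_i\|^2\le\big(\sum_jA_{ij}\|E_j\|\big)^2+g_i^\top Xg_i$.

Let $V_i=\mathbb E\,h_i^\infty(\gamma_X)$. Since $h_i^\infty\ge z_i^\infty\ge g_i^\top x$ and $h_i^\infty\ge0$,
$$
V_i\ge\sum_jA_{ij}V_j,\qquad 2\pi V_i^2\ge g_i^\top Xg_i.
$$
Induction gives $\|E_i\|^2\le2\pi\ell_iV_i^2$.

Write $y_j=g^\top x+\sum_iv_{ji}E_i$, and let $m=(\mathbb E\,y_j^\infty(\gamma_X)^2)^{1/2}$. From $y_j^\infty\ge g^\top x$ we get $g^\top Xg\le2m^2$. Also $\sum_iv_{ji}V_i=\mathbb E\,y_j^\infty(\gamma_X)\le m$. Thus
$$
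\|y_j\|\le(\sqrt2+\sqrt{2\pi\ell})\,m\le4\sqrt\ell\,m.\qquad∎
$$

### F. Proof of Theorem III.1(c)

*Step 1: a majorant.* By Proposition II.1, there are $\beta_0$ and $Z\succeq0$ that majorize $L$ and satisfy
$$
\beta_0+\kappa\operatorname{Tr}Z/\varepsilon<0.\tag{13}
$$
Let $Z_{11}$ and the scalar $Z_{22}$ be the diagonal blocks of $Z$. Put $\alpha=\beta_0+2Z_{22}$ and $B=2Z_{11}$. Since $Z\preceq2\operatorname{diag}(Z_{11},Z_{22})$,
$$
L(x)\le\alpha+x^\top Bx.
$$

Fix a shell and one of the $L^{(j)}$. Call it $L'$ and write it as in (3). Dropping the squares, and separately passing to the limit along rays, gives
$$
\bar F(x)\le F(x)\le\alpha+x^\top Bx,\qquad \sum_jy_j^\infty(x)^2\le x^\top Bx.\tag{14}
$$
Put $\Delta=\alpha-F(0)\ge0$. Then, for all $X\succ0$ and $s\ge0$,
$$
\mathbb E\,M(s\gamma_X)\le\Delta+s^2\operatorname{Tr}(BX).\tag{15}
$$

*Step 2: a cost bound.* Let $X\succ0$ with $r\ge\rho$. Apply (8), Lemma A.1 and (15) with the identity matrix and $s=2\ell r$. This gives
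$$
\ell r\Lambda\le\Delta+8\pi\ell^4r^2\operatorname{Tr}B.\tag{16}
$$
For either choice of $(d,K)$, Lemmas A.2 and A.4 give
$$
\operatorname{cost}_d(M)\le2\,\mathbb E\,M(\sqrt K\zeta\gamma_X)+\ell r\Lambda/T.
$$
On $\{\zeta\le T\}$ use $M(x)\le M(8x)/8$ and (15). On $\{\zeta>T\}$ use $M(x)\le\Lambda|x|$ and $\mathbb E|\gamma_X|\le r$. By (1) and $\sqrt K\le7\ell$,
$$
\operatorname{cost}_d(M)\le\frac\Delta4+32K\ln T\,\operatorname{Tr}(BX)+\frac{29\ell r\Lambda}{T}.
$$
By (16) and $T=128n\ell^4$, the last term is at most $\Delta/4+6r^2\operatorname{Tr}B/n$. By Lemma A.5 and (14), the squares cost at most $16\ell\operatorname{Tr}(BX)$. Hence
$$
\operatorname{cost}_d(L'-\bar F)\le\frac\Delta2+\operatorname{Tr}(\tilde BX),\qquad
\tilde B=(16\ell+32K\ln T)B+\frac{6\operatorname{Tr}B}{n}I.\tag{17}
$$

*Step 3: removing the dependence on $X$.* Let
$$
\mathcal D=\{(\beta,\Pi):\ \beta+x^\top\Pi x-(L'-\bar F)\in\mathcal C^d\},
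$$
with $\Pi$ symmetric. This set is convex, and nonempty by (17). We claim that it contains $(\Delta/2+\eta,\ \tilde B+\eta I)$ for every $\eta>0$.

If not, separation gives $(\omega,X)\ne0$ such that, on $\mathcal D$,
$$
\omega\beta+\operatorname{Tr}(\Pi X)\ge\omega\Delta/2+\operatorname{Tr}(\tilde BX)+\eta(\omega+\operatorname{Tr}X).
$$
The set $\mathcal D$ is stable under adding nonnegative multiples of $(1,0)$, of $(0,\Pi)$ with $\Pi\succeq0$, and of $(-\rho^2,I)$. Therefore $\omega\ge0$, $X\succeq0$ and $\operatorname{Tr}X\ge\omega\rho^2$. In particular, the $\eta$-term is positive.

For $\delta>0$, put $\omega'=\omega+\delta$ and $X'=X+\delta(1+\rho^2)I$. Replacing $(\omega,X)$ by $(\omega',X')$ does not decrease the left side when $\beta\ge0$ and $\Pi\succeq0$. So for small $\delta$, the matrix $X'/\omega'$ violates (17). It is positive definite with trace at least $\rho^2$, a contradiction.

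*Step 4: the input QC.* By (14),
$$
\bar F(x)=\tfrac12\big(F(0)+\bar F(2x)\big)\le F(0)+\Delta/2+2x^\top Bx.
$$
The difference of the two sides is a nonnegative quadratic. Adding it to the element from Step 3 gives $p-L'\in\mathcal C^d$, where
$$
p(x)=\alpha+\eta+x^\top(\tilde B+2B+\eta I)x.
$$
This $p$ depends neither on the shell nor on $L'$.

Since $K\ge\ell+1$ and $\ln T>4$,
$$
\operatorname{Tr}(\tilde B+2B)=(8+16\ell+32K\ln T)\operatorname{Tr}B\le36K\ln T\,\operatorname{Tr}B=\kappa\operatorname{Tr}Z_{11}.
$$
Take $\beta=\alpha+\eta$ in Definition II.1 and use $2\le\kappa/\varepsilon$. Then
$$
\mathcal R_\varepsilon(p)\le\beta_0+\kappa\operatorname{Tr}Z/\varepsilon+\eta(1+n/\varepsilon).
$$
By (13), this is negative for small $\eta$. ∎

### G. Proofs of the Propositions

*Proof of Proposition III.1.* Take a 3-CNF formula with distinct variables in each clause. Represent its literals by $x_i$ and $1-x_i$, and put
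$$
L(x)=\frac12-\sum_i\operatorname{dist}(x_i,\{0,1\})-\sum_{\text{clauses}}\Big(1-\sum\text{literals}\Big)^+.
$$
Each distance is piecewise affine in one variable, so $L$ has one hidden layer.

If the formula is unsatisfiable, a nearest Boolean point to $x$ violates some clause. The literals of that clause sum to at most $\sum_i\operatorname{dist}(x_i,\{0,1\})$. Hence $L(x)\le-1/2$.

If $x_0$ is a satisfying assignment, then $L(x_0)=1/2$. Put mass $1/2$ at $x_0$, and the remaining mass on a Gaussian with mean $-x_0$ and covariance $2(nI-x_0x_0^\top)\succeq0$. This law has mean $0$ and covariance $nI$, and its CVaR at level $1/2$ is at least $1/2$. ∎

*Proof of Proposition III.2.* The function $(F-\beta)^+$ is an input-convex network of depth at most $\ell+1$. The first assertion of Lemma A.4 does not use the shell. Apply it with all neurons free and $X=I$. The resulting quadratic has expectation $\beta'+\operatorname{Tr}\Pi$ under every $\mathbb P\in\mathcal P$, where $\beta'$ is its constant term. This proves (6), and Definition II.1 gives the CVaR bound.

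For the last claim, take $n=\ell$, $\beta=0$ and $F=\max\{0,x_1,\dots,x_\ell\}$. It equals $h_\ell$ for the network $h_i=(h_{i-1}+x_i-x_{i+1})^+$, with $h_0=x_{\ell+1}=0$. The uniform law on the $2\ell$ signed coordinate vectors of length $\sqrt\ell$ belongs to $\mathcal P$ and gives $\mathbb EF=\sqrt\ell/2$. On the other hand, $\mathbb E[1/\chi]=\sqrt{\pi/2}$ and $\mathbb EF(\gamma)\le\sqrt{2\ln(\ell+1)}$. Thus $\mathbb EF(\sqrt KY)\le\sqrt{\pi K\ln(\ell+1)}$, which forces $K\ge\ell/(4\pi\ln(\ell+1))$. ∎

*Proof of Proposition IV.1.* There are $N$ unit vectors with $|e_i^\top e_j|\le1/2$ for $i\ne j$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-n/8}$, by Hoeffding's inequality. Put $t_i=2^i$ and
$$
z_i=e_i^\top x-t_i,\qquad L=\sum_{i=1}^Nt_ih_i-\frac N{10}.
$$
Only neurons with $t_i<|x|$ contribute, so $L\le2|x|^2-N/10$. Hence $\mathcal R_{\varepsilon/\kappa}(L)\le2n\kappa/\varepsilon-N/10$. Theorem III.1(c) gives the second claim.

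For the first claim, let $x$ be standard Gaussian, and let $g$ be an independent centered Gaussian of variance $1/8$. Let $\alpha_i>0$ solve $\alpha_i(\alpha_i+t_i)=1/8$. Substitute the random variables
$$
h_i=\alpha_i+\tfrac12e_i^\top x+g,\qquad h_i-z_i=\alpha_i+t_i-\tfrac12e_i^\top x+g.
$$
Both have positive mean, and $\mathbb E\,h_i(h_i-z_i)=\frac18-\frac14+\frac18=0$. A product of two such variables with different indices has expectation at least $\frac18-\frac14|e_i^\top e_j|\ge0$. Thus every element of $\mathcal Q_{\rm pair}$ has nonnegative expectation.

Since $\alpha_i\le1/16$, we have $t_i\alpha_i=\frac18-\alpha_i^2>\frac1{10}$. If the LMI of [1] held with input quadratic $p$, taking expectations would give
$$
\mathcal R_\varepsilon(p)\ge\mathbb E\,p(x)\ge\sum_it_i\alpha_i-\frac N{10}>0.
$$
This contradicts the risk-aware input QC. ∎
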